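\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Stability Proof for Kalman-Filter Estimation of Static and Bounded Dynamic Tag Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Chen proposed an extended Kalman filter (EKF) that estimates the number of tags in an RFID system. Their main theorem states that its error is exponentially bounded in mean square and bounded in probability. We give a short, self-contained proof in their Gaussian measurement model, with the convention that the estimate, which is also the frame length, is kept at or above one. Instead of linearising, we write the update exactly as a step towards a noisy copy of the true population. Stability then follows from the triangle inequality, for every initial estimate. For a static population $z$, one more lemma gives a residual mean square error $O(z)$ and a convergence rate independent of $z$. The same two lemmas prove stability for time-varying populations with a fixed upper bound. An example shows that the dynamic statement is false if this bound is simply omitted.
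\end{abstract}

\section{Introduction}

\subsection{Context and Motivation}

A radio frequency identification (RFID) reader running framed-slotted ALOHA works best when its frame has as many slots as there are tags. It therefore needs a running estimate of the tag population. Yu and Chen~\cite{YC} obtain one by feeding the fraction of idle slots to an EKF. Their main result~\cite[Theorem~1]{YC} asserts that this filter is stable for a static population, and~\cite[Theorem~2]{YC} extends the assertion to a changing one. They also conclude that the relative error vanishes for large populations.

Their argument expands the measurement function in a Taylor series, bounds the pseudo-covariance, and estimates the terms of a Lyapunov drift separately. It then absorbs a cubic remainder through a case analysis of quadratic inequalities and invokes a general stochastic stability lemma. The expansion also leaves a gap. The drift inequality is derived only for small errors, while the stability lemma needs it everywhere, and Gaussian noise leaves the small-error region with positive probability.

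\subsection{Summary of Contributions}

We avoid the expansion. Throughout, we use the Gaussian model of~\cite{YC}, with at least one tag and at least one slot per frame.
\begin{itemize}
\item \textit{Stability.} The pseudo-covariance cancels from the gain, and the update moves the estimate towards the truth plus noise by a factor between $0$ and $\ee-1<2$ (Lemma~\ref{lem:step}). The main theorem follows in a few lines, with no condition on the initial error.
\item \textit{Accuracy.} A deterministic inequality (Lemma~\ref{lem:path}) gives, for a static population $z$, a limiting relative error $O(z^{-1/2})$ and a rate independent of $z$.
\item \textit{Dynamic systems.} For populations bounded by $Z$, the same lemmas give stability, even when the gain depends on the current measurement. If the increments have second moment $O(Z)$, the residual mean square error is $O(Z\ln^3 Z)$. It is $O(Z)$ if they have sixth moment $O(Z^3)$ and the population stays comparable to $Z$.
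\end{itemize}
The bound $Z$ is not assumed in~\cite[Theorem~2]{YC}. Proposition~\ref{prop:counter} shows that the hypotheses of that theorem do not suffice on their own.

\section{Related Work}

\subsection{Tag Population Estimation}

Estimators based on idle slots were studied by Kodialam and Nandagopal~\cite{KN}. Barletta \textit{et al.}~\cite{BBC} analyse a different, collision-based estimator through a recursion for the load per slot, in which an underestimate grows geometrically until it reaches the population. The same effect underlies Lemma~\ref{lem:path}. The closest work is~\cite{YC}, to which the model, the filter and the stability statements are due. It has a journal version~\cite{YCZW} and a later book treatment~\cite{book}. Our numbering and comparisons refer only to~\cite{YC}.

\subsection{Stability of Nonlinear Filters}

The analysis in~\cite{YC} follows Reif \textit{et al.}~\cite{Reif}, who build on Tarn and Rasis~\cite{TR}. Karvonen \textit{et al.}~\cite{KBMS} bound the squared error directly, as we do, but they assume linear measurements.

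The devices we use have precedents. Representing the linearisation error exactly by a multiplicative factor appears in Boutayeb \textit{et al.}~\cite{BRD}, and the resulting recursion is a stochastic approximation scheme~\cite{RM} with non-vanishing gain. Lemma~\ref{lem:path} rests on the usual alternative from input-to-state stability~\cite{JW}: either the disturbance dominates the error or the error contracts. Its potential function is a truncated form of the classical odds transform for logistic growth. Our contribution is to combine these devices for the present filter. No result from the cited papers is used in the proofs.

\section{Technical Preliminaries}

We write $\|X\|_p=(\E|X|^p)^{1/p}$, and $\ee$ denotes Euler's number. Stability refers to the following two properties of a process $(e_k)_{k\ge1}$ with deterministic $e_1$.

\begin{definition}
\label{def:ms}
The process is exponentially bounded in mean square if there are $\psi_1,\psi_2>0$ and $0<\zeta<1$ such that $\E e_k^2\le\psi_1e_1^2\zeta^{k-1}+\psi_2$ for all $k\ge1$.
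\end{definition}

\begin{definition}
\label{def:wpo}
The process is bounded in probability if
\[
\lim_{X\to\infty}\sup_{k\ge1}\mathbb P\{|e_k|>X\}=0.
\]
\end{definition}

\begin{remark}
The first property implies the second by Chebyshev's inequality. The second is called ``bounded with probability one'' in~\cite{YC}, where the limit is printed over $k$ with $X$ fixed. Read literally, that would require $|e_k|\le X$ almost surely, which Gaussian noise rules out already at $k=2$. We therefore take the limit over $X$.
\end{remark}

\section{System Model and Problem Formulation}

\subsection{System Dynamics and Measurement Model}

Let $z_k\ge1$ be the number of tags in frame $k$, with $z_{k+1}=z_k+w_k$. The system is \textit{static} if all $w_k$ vanish. Let $x_k$ be the prior estimate, denoted $\hat z_{k|k-1}$ in~\cite{YC}, and let $e_k=z_k-x_k$ be the error. The initial values $z_1,x_1\ge1$ are deterministic.

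Frame $k$ has length $x_k$ and load $\rho_k=z_k/x_k$. The measured idle frequency is modelled as
\begin{equation}
\label{eq:model}
y_k=\ee^{-\rho_k}+u_k,\qquad
u_k=\sqrt{\Lambda(\rho_k)/x_k}\;\xi_k,\qquad
\Lambda(\rho)=\ee^{-\rho}-(1+\rho)\ee^{-2\rho},
\end{equation}
where $\xi_k$ is standard normal and independent of the past, including $z_k$ and $x_k$.

\subsection{Tag Population Estimation Algorithm}

The filter of~\cite{YC} adds $K_k(y_k-\ee^{-1})$ to $x_k$, where
\begin{gather*}
K_k=\frac{P_{k|k-1}C_k}{P_{k|k-1}C_k^2+R_k},\qquad
C_k=-\frac1{\ee x_k},\qquad
R_k=\phi_kP_{k|k-1}C_k^2,\\
P_{k|k-1}=P_{k-1|k-1}+Q_{k-1},\qquad
P_{k|k}=(1-K_kC_k)P_{k|k-1}.
\end{gather*}
The static algorithm takes $\phi_k$ from a fixed schedule. The dynamic algorithm selects it by a cumulative sum (CUSUM) test that uses $y_k$. We allow any rule satisfying
\begin{equation}
\label{eq:tuning}
P_{0|0}>0,\qquad Q_k\ge0,\qquad 0<\phi_k\le\overline\phi,
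\end{equation}
which is less than is assumed in~\cite{YC}. Put $\alpha_k=1/(1+\phi_k)$ and $a=1/(1+\overline\phi)$, so that $a\le\alpha_k<1$. By induction $P_{k|k-1}>0$ and $K_k=\alpha_k/C_k$. The whole filter thus reduces to
\begin{equation}
\label{eq:filter}
x_{k+1}=\max\{1,\;x_k+\alpha_kx_k(1-\ee y_k)\}.
\end{equation}

The maximum in~\eqref{eq:filter} says that a frame has at least one slot. It is not written in~\cite{YC}, but some convention is needed: without one, $x_2$ is negative with positive probability and~\eqref{eq:model} is then undefined. Our task is to bound the error of~\eqref{eq:filter}.

\section{Performance Analysis}

We set $c=a/11$ and $\beta=1/(1+c)$. The letter $M$ denotes a constant that depends only on $\overline\phi$ and may change from line to line.

\subsection{Static Case}

\noindent\textbf{Computing the Estimation Error.}
We first rewrite~\eqref{eq:filter} exactly. The result holds for dynamic systems too.

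\begin{lemma}
\label{lem:step}
We have
\begin{equation}
\label{eq:step}
x_{k+1}=\max\{1,\;x_k+\alpha_kg_k(z_k+n_k-x_k)\},
\end{equation}
where $g_k$ lies between $1$ and $x_k/z_k$, $g_k\le\ee-1$, and $|n_k|\le2\sqrt{z_k}\,|\xi_k|$.
\end{lemma}

\begin{IEEEproof}
Drop the index $k$ and set
\[
t=\rho-1>-1,\qquad g=\int_0^1\ee^{-st}\,ds\le\ee-1,\qquad n=-\ee xu/g.
\]
Since $gt=1-\ee^{-t}$ and $xt=z-x$, we have $x(1-\ee y)=g(z+n-x)$, which gives~\eqref{eq:step}. From $1-t\le\ee^{-t}\le1/(1+t)$ we get $t/\rho\le gt\le t$. Hence $g$ lies between $1$ and $1/\rho=x/z$, with $g=1$ when $t=0$.

Finally, $\ee^{-\rho}\ge1-\rho$ gives $\Lambda(\rho)\le\ee^{-\rho}\min\{1,\rho^2\}\le\ee^{-\rho}\rho^2g^2$. As $\rho\ee^{-\rho}\le1/\ee$,
\[
n^2=\ee^2x\Lambda(\rho)\xi^2/g^2\le\ee^2z\rho\ee^{-\rho}\xi^2\le\ee z\xi^2,
\]
which proves the bound on $n$.
\end{IEEEproof}

\noindent\textbf{Boundedness of the Estimation Error.}
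Part~1 of the next theorem is~\cite[Theorem~1]{YC}, without its restriction on the initial error. Part~2 supplies the accuracy statement that accompanies it there.

\begin{theorem}
\label{th:static}
Consider the model~\eqref{eq:model} and the filter~\eqref{eq:filter} under~\eqref{eq:tuning}, with $z_k=z\ge1$ for all $k$. For every $x_1\ge1$:
\begin{enumerate}
\item The error is exponentially bounded in mean square and bounded in probability.
\item With $\psi=(z/\max\{1,z-|e_1|\})^2$, we have for all $k\ge1$
\[
\E e_k^2\le\psi\,e_1^2\,\beta^{2(k-1)}+Mz.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By Part~2, $\limsup_k\|e_k\|_2/z\le\sqrt{M/z}$, and the rate $\beta$ does not depend on $z$. The initial condition used in~\cite{YC} is $|e_1|\le\varsigma x_1/(1+2\varsigma)$ with $0<\varsigma<1$. Since $x_1\le z+|e_1|$, it implies $|e_1|\le\varsigma z/(1+\varsigma)<z/2$, and then $\psi\le4$.
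\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{th:static}, Part~1]
By Lemma~\ref{lem:step}, $a/z\le\alpha_kg_k\le7/4$. Taking the maximum with $1$ cannot increase the distance to $z\ge1$, so
\begin{equation}
\label{eq:crude}
|e_{k+1}|\le|1-\alpha_kg_k|\,|e_k|+\alpha_kg_k|n_k|
\le\Big(1-\frac a{4z}\Big)|e_k|+4\sqrt z\,|\xi_k|.
\end{equation}
Taking $L^2$ norms and summing a geometric series gives
\[
\|e_k\|_2\le\Big(1-\frac a{4z}\Big)^{k-1}|e_1|+\frac{16z^{3/2}}a.
\]
Squaring and using $(p+q)^2\le2p^2+2q^2$ yields Definition~\ref{def:ms}, and hence Definition~\ref{def:wpo}.
\end{IEEEproof}

\noindent\textbf{Accuracy and Convergence Rate.}
The contraction in~\eqref{eq:crude} is weak because it allows $x_k$ to be far below $z$. In that range, however, $x_k$ tends to grow geometrically. To record this progress, we measure a distance $s\ge0$ from a point $z\ge1$ by
\[
V(s)=\frac s{h(s)},\qquad h(s)=\frac{\max\{1,z-s\}}z.
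\]
The function $h$ is nonincreasing with values in $[1/z,1]$, so $V$ is strictly increasing and
\begin{equation}
\label{eq:V}
s\le V(s)\le\min\{zs,\;2s+4s^3/z\}.
\end{equation}
For the last bound, note that $V(s)\le2s$ if $s\le z/2$, and $zs\le4s^3/z$ otherwise.

The next lemma holds on each sample path, whether or not the system is static.

\begin{lemma}
\label{lem:path}
Fix any $z\ge1$ and define $V$ as above. Put $\Delta_j=|z-x_j|$ and $D_j=10(|z-z_j|+|n_j|)$ for $j\ge1$, and $D_0=\Delta_1$. Then
\begin{equation}
\label{eq:path}
V(\Delta_k)\le\max_{0\le j<k}\beta^{k-1-j}V(D_j).
\end{equation}
\end{lemma}

\begin{IEEEproof}
By induction it suffices to show $V(\Delta_{j+1})\le\max\{\beta V(\Delta_j),V(D_j)\}$ for $j\ge1$. Let $\gamma=\alpha_jg_j\in(0,\ee-1]$. By~\eqref{eq:step} and $1.1(\ee-1)-1<0.9$,
\begin{equation}
\label{eq:onestep}
\Delta_{j+1}\le|1-\gamma|\Delta_j+\frac{\gamma D_j}{10}
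\le\Big(1-\frac{\min\{\gamma,1\}}{10}\Big)\max\{\Delta_j,D_j\}.
\end{equation}
If $\Delta_j\le D_j$, then $\Delta_{j+1}\le D_j$ and we are done.

Otherwise $z_j\le z+\Delta_j/10\le1.1\max\{z,x_j\}$. With $r=\min\{1,x_j/z\}$, Lemma~\ref{lem:step} gives $\min\{\gamma,1\}\ge a\min\{1,x_j/z_j\}\ge ar/1.1$. Thus~\eqref{eq:onestep} yields
\[
\Delta_{j+1}\le(1-cr)\Delta_j.
\]
If $x_j\ge z$, then $r=1$ and $h(\Delta_{j+1})\ge h(\Delta_j)$, so $V(\Delta_{j+1})\le(1-c)V(\Delta_j)\le\beta V(\Delta_j)$. If $x_j<z$, then $\Delta_j=(1-r)z$ and $h(\Delta_j)=r$, while
\[
h(\Delta_{j+1})\ge1-(1-cr)(1-r)=r(1+c-cr).
\]
Hence $V(\Delta_{j+1})\le\frac{1-cr}{1+c-cr}V(\Delta_j)\le\beta V(\Delta_j)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:static}, Part~2]
Apply Lemma~\ref{lem:path} with the true population $z$. Then $V(D_0)^2=\psi e_1^2$. For $j\ge1$ we have $D_j\le20\sqrt z\,|\xi_j|$, so by~\eqref{eq:V}
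\begin{equation}
\label{eq:VD}
V(D_j)\le M\sqrt z\,(|\xi_j|+|\xi_j|^3).
\end{equation}
Square~\eqref{eq:path}, replace the maximum by a sum, and use $|e_k|\le V(\Delta_k)$. This gives
\[
\E e_k^2\le\psi e_1^2\beta^{2(k-1)}+Mz\sum_{m\ge0}\beta^{2m},
\]
and the last sum depends only on $\overline\phi$.
\end{IEEEproof}

This completes the proof of the static theorem. The proof in~\cite{YC} also displays the contraction factor $1-(1-\varsigma)\alpha_k$, although it is not part of the theorem. For large populations it can be recovered as follows, under a weaker initial condition.

\begin{corollary}
In Theorem~\ref{th:static}, let the $\phi_k$ be deterministic and let $e_1^2\le\varsigma z^2$ with $0<\varsigma<1$. If $z$ exceeds a threshold depending only on $\overline\phi$, then for all $k\ge1$
\[
\E e_{k+1}^2\le\big(1-(1-\varsigma)\alpha_k\big)\E e_k^2+\alpha_k^2z.
\]
\end{corollary}

\begin{IEEEproof}
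Let $Y_k$ be the maximum in~\eqref{eq:path} restricted to $j\ge1$, with $Y_1=0$. Then $|e_k|\le\max\{|e_1|,Y_k\}$, and $\E Y_k^4\le Mz^2$ by~\eqref{eq:VD}. Hence $\E e_k^4/z^2\le\varsigma\E e_k^2+M$. By convexity and Lemma~\ref{lem:step},
\[
(1-\alpha_kg_k)^2\le1-\alpha_k+\alpha_k(1-g_k)^2\le1-\alpha_k+\alpha_ke_k^2/z^2.
\]
Comparing power series gives $\ee^\rho-1-\rho\le\rho(\ee^\rho-1)/2$, so $\Lambda(\rho)/\rho\le(\ee^{-\rho}-\ee^{-2\rho})/2\le1/8$. Now square $|e_{k+1}|\le|(1-\alpha_kg_k)e_k+\alpha_k\ee x_ku_k|$. The cross term has mean zero, and therefore
\[
\E e_{k+1}^2\le\big(1-(1-\varsigma)\alpha_k\big)\E e_k^2+M\alpha_k+\frac{\ee^2}8\alpha_k^2z.
\]
Since $\ee^2<8$ and $\alpha_k\ge a$, the last two terms total at most $\alpha_k^2z$ for large $z$.
\end{IEEEproof}

\subsection{Dynamic Case}

Lemmas~\ref{lem:step} and~\ref{lem:path} hold path by path, so the dependence of $\phi_k$ on $y_k$ through the CUSUM test needs no separate treatment.

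\begin{theorem}
\label{th:dynamic}
Consider the model~\eqref{eq:model} and the filter~\eqref{eq:filter} under~\eqref{eq:tuning}. Suppose that $1\le z_k\le Z$ and $\E w_k^2\le\sigma$ for all $k$, where $Z\ge2$. Let $\psi=9$ if $|e_1|\le z_1/2$, and $\psi=4Z^2$ otherwise. For every $x_1\ge1$:
\begin{enumerate}
\item The error is exponentially bounded in mean square and bounded in probability.
\item $\E e_k^2\le\psi e_1^2\beta^{2(k-1)}+M(Z+\sigma)\ln^3Z$ for all $k\ge1$.
\item If also $z_k\ge Z/\kappa$ and $\E w_k^6\le\kappa Z^3$ for all $k$, with $\kappa\ge1$, then $\E e_k^2\le\psi e_1^2\beta^{2(k-1)}+M_\kappa Z$, where $M_\kappa$ depends only on $\overline\phi$ and $\kappa$.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $|w_k|\le Z$, a finite $\sigma$ always exists. Part~1 therefore gives~\cite[Theorem~2]{YC} for every bounded population, whatever its time-varying moment bounds. The increments need not be centred or independent.
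\end{remark}

\begin{IEEEproof}
For Part~1, replace $z$ by $Z$ in~\eqref{eq:crude}, add $|w_k|$ on the right, and conclude as before.

For Parts~2 and~3 the case $k=1$ is trivial. Fix $k\ge2$ and apply Lemma~\ref{lem:path} on each path with $z=z_k$, so that $\Delta_k=|e_k|$. Let $j$ be the largest index attaining the maximum in~\eqref{eq:path}.

If $j=0$, then $D_0>D_1$. Since $D_0\le|e_1|+|z_k-z_1|$, this forces $|z_k-z_1|\le|e_1|/9$ and $D_0\le10|e_1|/9$. So $V(D_0)\le2Z|e_1|$. If moreover $|e_1|\le z_1/2$, then $z_k\ge17z_1/18$ and $D_0\le10z_k/17$, so $V(D_0)\le17D_0/7\le3|e_1|$. In both cases $V(D_0)^2\le\psi e_1^2$.

If $j\ge1$, then $|e_k|\le\beta^{k-1-j}V(D_j)$, and also $|e_k|\le D_j$ because $V$ is strictly increasing. Combining the two cases,
\begin{equation}
\label{eq:dyn}
e_k^2\le\psi e_1^2\beta^{2(k-1)}+\sum_{m=1}^{k-1}\min\{D_{k-m},\;\beta^{m-1}V(D_{k-m})\}^2.
\end{equation}
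Moreover, Lemma~\ref{lem:step} gives
\[
D_{k-m}\le10\big(|w_{k-m}|+\dots+|w_{k-1}|\big)+20\sqrt Z\,|\xi_{k-m}|.
\]

For Part~2, use $\E D_{k-m}^2\le Mm^2(Z+\sigma)$ and $V(s)\le Zs$. The sum in~\eqref{eq:dyn} then has mean at most
\[
M(Z+\sigma)\sum_{m\ge1}m^2\min\{1,Z\beta^{m-1}\}^2.
\]
Let $m_0=\lceil\ln Z/\ln(1/\beta)\rceil\le M\ln Z$. The last series is at most $m_0^3+\sum_{i\ge0}(m_0+1+i)^2\beta^{2i}\le M\ln^3Z$.

For Part~3, we have $\|D_{k-m}\|_6\le M_\kappa m\sqrt Z$, and $V(s)\le2s+4\kappa s^3/Z$ by~\eqref{eq:V}. Hence $\E[V(D_{k-m})^2]\le M_\kappa m^6Z$. Since $\sum_m m^6\beta^{2(m-1)}$ converges, \eqref{eq:dyn} gives the claim.
\end{IEEEproof}

We close by explaining the bound $Z$. The only hypotheses on the increments in~\cite[Theorem~2]{YC} are upper bounds on $\E w_k$ and $\E w_k^2$. These do not imply Definition~\ref{def:ms}, even if they are constant and arbitrarily small.

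\begin{proposition}
\label{prop:counter}
For every $\delta\in(0,1]$ there are independent increments $w_k\ge0$, independent of $(\xi_k)$, with $\E w_k\le\delta$, $\E w_k^2=\delta$ and $\sup_k\E z_k<\infty$, such that $\E e_k^2\to\infty$ for all $x_1,z_1\ge1$ and every tuning satisfying~\eqref{eq:tuning}.
\end{proposition}

\begin{IEEEproof}
Let $w_k=100^k$ with probability $\delta\,100^{-2k}$, and $w_k=0$ otherwise. The moment conditions are immediate. Since $|u_k|\le|\xi_k|$, \eqref{eq:filter} gives $x_{k+1}\le(2+\ee|\xi_k|)x_k$. Conditionally on the whole sequence $w$, the mean of $x_k$ is therefore at most $5^kx_1$. By Jensen's inequality,
\begin{equation}
\label{eq:lower}
\E[e_k^2\mid w]\ge\max\{0,\;z_k-5^kx_1\}^2.
\end{equation}
The sum $S=\sum_{k/2\le j<k}w_j\le z_k$ is either $0$ or at least $10^k$. Once $10^k\ge2\cdot5^kx_1$, we obtain
\[
\E e_k^2\ge\tfrac14\E S^2\ge\tfrac14\sum_{k/2\le j<k}\E w_j^2=\tfrac\delta4\lfloor k/2\rfloor,
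\]
which tends to infinity.
\end{IEEEproof}

\begin{remark}
Some logarithmic factor is also necessary in Part~2 of Theorem~\ref{th:dynamic}. Take $Z=10^k$ and $x_1=z_1=1$. Let the population jump to $Z$ at most once, independently of $(\xi_j)$, with probability $1/Z$ for each of the first $k-1$ frames. Then $e_1=0$ and we may take $\sigma=Z$, yet~\eqref{eq:lower} gives $\E e_k^2\ge(k-1)Z/4$. We do not claim that the exponent $3$ is sharp.
\end{remark}

\section{Conclusion}

In the Gaussian model with frames of at least one slot, the main theorem of Yu and Chen follows from an exact rewriting of the update and the triangle inequality. One pathwise lemma adds the $O(z)$ mean square accuracy for a static population, at a rate independent of $z$. Both arguments carry over to bounded dynamic populations, with a logarithmic loss in accuracy when only second moments are controlled. For unbounded populations, bounds on the first two moments of the increments do not ensure mean square stability.

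\begin{thebibliography}{11}

\bibitem{YC}
J.~Yu and L.~Chen, ``From static to dynamic tag population estimation: An extended Kalman filter perspective,'' arXiv:1511.08355, 2015.

\bibitem{KN}
M.~Kodialam and T.~Nandagopal, ``Fast and reliable estimation schemes in RFID systems,'' in \emph{Proc. ACM MobiCom}, 2006.

\bibitem{BBC}
L.~Barletta, F.~Borgonovo, and M.~Cesana, ``An asymptotically efficient backlog estimate for dynamic frame Aloha,'' arXiv:1305.0909, 2013.

\bibitem{YCZW}
J.~Yu, L.~Chen, R.~Zhang, and K.~Wang, ``From static to dynamic tag population estimation: An extended Kalman filter perspective,'' \emph{IEEE Trans. Commun.}, vol.~64, no.~11, pp.~4706--4719, 2016.

\bibitem{book}
J.~Yu and L.~Chen, \emph{Tag Counting and Monitoring in Large-Scale RFID Systems: Theoretical Foundations and Algorithm Design}. Springer, 2019.

\bibitem{Reif}
K.~Reif, S.~G\"unther, E.~Yaz, and R.~Unbehauen, ``Stochastic stability of the discrete-time extended Kalman filter,'' \emph{IEEE Trans. Autom. Control}, vol.~44, no.~4, pp.~714--728, 1999.

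\bibitem{TR}
T.-J.~Tarn and Y.~Rasis, ``Observers for nonlinear stochastic systems,'' \emph{IEEE Trans. Autom. Control}, vol.~21, no.~4, pp.~441--448, 1976.

\bibitem{KBMS}
T.~Karvonen, S.~Bonnabel, E.~Moulines, and S.~S\"arkk\"a, ``On stability of a class of filters for non-linear stochastic systems,'' arXiv:1809.05667, 2018.

\bibitem{BRD}
M.~Boutayeb, H.~Rafaralahy, and M.~Darouach, ``Convergence analysis of the extended Kalman filter used as an observer for nonlinear deterministic discrete-time systems,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~4, pp.~581--586, 1997.

\bibitem{RM}
H.~Robbins and S.~Monro, ``A stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol.~22, no.~3, pp.~400--407, 1951.

\bibitem{JW}
Z.-P.~Jiang and Y.~Wang, ``Input-to-state stability for discrete-time nonlinear systems,'' \emph{Automatica}, vol.~37, no.~6, pp.~857--869, 2001.

\end{thebibliography}

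\end{document}
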